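# A Lower Bound of $m^{\Omega(m)}$ Steps for All-Integer and Branch-and-Cut Methods That Retain Polynomially Many Inequalities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The all-integer methods of Gomory and Glover remember only $m$ derived inequalities, the nonnegativity conditions on the $m$ current variables. We show that no choice of pivots saves such methods from a superexponential worst case, whether or not dual feasibility is maintained.

For each fixed $\varepsilon\in(0,1)$ and all large $m$ there is an infeasible integer program with $m$ variables, $2m$ constraints and coefficients of $O(\log^2 m)$ bits on which every cutting-plane or branch-and-cut tree needs $m^{\Omega(m)}$ steps, provided each subproblem retains at most polynomially many derived inequalities. The coefficients of cuts and branching hyperplanes are unrestricted, and a single cut may exploit the integrality of as many as $(1-\varepsilon)m$ linear forms. Lenstra's branching attains $m^{O(m)}$, so the order of the exponent is exact.

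The proof constructs a substitute for the number of integer points in a polyhedron. It vanishes on whatever one step may discard and is almost subadditive on polyhedra with polynomially many facets. Yet it is large on a cube that contains no integer point.

## 1. Introduction

Glover [13] proposed to enlarge the supply of strategies for all-integer programming by allowing the tableau to lose dual feasibility and later recover it. He closed by asking which transformations should be matched to which problems. In this paper we determine how much any such matching can achieve in the worst case.

Our result (Theorem 5) concerns every method that proceeds by cutting and branching and holds at most $m^C$ derived inequalities in each subproblem, where $C$ is any constant. On one family of problems, all these methods need at least $m^{\delta m}$ steps. The constant $\delta>0$ depends only on $C$ and on the fraction $1-\varepsilon$ of the integrality conditions that one cut may use.

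Upper bounds of the same form have long been known. The infeasibility of a bounded problem can be proved in $m^{O(m)}$ steps by branching on hyperplanes [19, 22], or by Chvátal–Gomory cuts [6], and cutting-plane proofs can be carried out in polynomial space [5]. Integer programs can now be solved by other means in time $(\log m)^{O(m)}$ [25], and even $2^{O(m)}$ [28], up to a polynomial factor. Theorem 5 shows that the methods considered here cannot match these running times.

The known lower bounds for general cutting planes [4, 8, 23] and general branching [7, 9, 12] need no restriction on memory, so ours does not subsume them. But they concern 0-1 problems, for which $2^{O(m)}$ steps always suffice. Those among them with polynomially many constraints have the form $2^{m^a}$ with $a<1$. Gomory cuts can also be slow at optimization in two variables [18]. That effect comes from large coefficients and disappears with split cuts [2, 3]. We know of no earlier superexponential bound for proofs with arbitrary split cuts or arbitrary branching hyperplanes.

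Section 2 defines the methods considered. Section 3 relates them to the tableau and outlines the argument. The construction is given in Section 4 and the proofs in Section 5. Section 6 contains examples and states the limits of the result.

## 2. Notation and Description of the Problem

As in [13], $w$ is a $1\times m$ row vector, and the problem is

$$\text{minimize } wb\quad\text{subject to}\quad wA\ge c,\quad w \text{ integer}, \tag{1}$$

where $wA\ge c$ includes $w\ge0$. Let $K$ be the set of real solutions of $wA\ge c$. Until Section 6 the task is to prove that $K$ contains no integer point.

A *polyhedron* is a set defined by finitely many linear inequalities, each weak or strict. Fix $\varepsilon\in(0,1)$. A polyhedron $B$ is *void* if there is an integer matrix $U$, with at most $(1-\varepsilon)m$ columns, such that $wU$ is not an integer vector for any $w\in B$. Examples are the empty set and an open strip $t<wu<t+1$ with $u$ and $t$ integer.

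A *run of memory $s$* is a finite rooted tree in which each node $v$ carries a list of at most $s$ inequalities. Let $P_v$ be the set of points of $K$ satisfying that list. At the root $P_v=K$. Each node is of one of three kinds.

1. A *cutting node* has one child. For each inequality in the child's list, the points of $P_v$ that violate it form a void polyhedron.
2. A *branching node* has two children $v_0,v_1$, an integer column $u$ and an integer $t$. The points of $P_v$ with $wu\le t$ lie in $P_{v_0}$, and those with $wu\ge t+1$ lie in $P_{v_1}$.
3. A *terminal node* has no child, and $P_v$ is empty.

A step is a node. The original constraints are always available and are not counted in $s$. Nothing is charged for finding or verifying a step.

## 3. An Outline of the Argument

**3.1. Tableau methods as runs.** The variables of an all-integer tableau are integer affine functions of $w$. Take their nonnegativity conditions as the list. Each operation of [13] is then a cutting node:

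- A row subtraction only relaxes the list.
- After a row addition, or a pivot on a Gomory inequality [14], the points lost lie in an open strip. This holds for both pivoting steps of [13], regardless of dual feasibility.
- The bounds obtained by escalation on a bounding form with $p$ columns use only the integrality of $p$ current variables. The entire escalation is one node when $p\le(1-\varepsilon)m$.

Nonnegative combinations of columns may serve as source constraints throughout. All these strategies therefore give runs of memory $m$. The definition also admits whole rounds of split or multi-row cuts, and every branch-and-bound tree of depth at most $s$.

**3.2. Why volume does not serve.** Our set $K$ is a cube, and the integer points form a random lattice sparse enough to miss it. One would like to say that each step removes little volume. This is false in general. The cuts $w_i\le q$, applied to the box $0\le w_i\le q+\frac12$, leave only the fraction $(1+1/(2q))^{-m}$ of its volume. A suitable measure must assign nothing to an open strip and give the strip's share to the hyperplanes bounding it.

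**3.3. Weighing by flats.** We weigh a polyhedron by placing a small Gaussian at a random point and rounding integer forms, a few at a time, until the Gaussian lies clearly inside or outside. For our lattice, different orders of rounding give nearly the same answer as long as the total amount of rounding stays within a budget proportional to $m$. The main work is to show that, for a polyhedron with polynomially many facets, the budget accounts for a loss of only $m^{-\Omega(m)}$.

**3.4. Background.** That random lattices have no dense sublattices is due to Thunder [27]. This fact was applied to lattice reduction in [11], and superexponential behavior of one enumeration algorithm is shown in [16]. Our main analytic tool is the reverse Minkowski theorem [24].

Several other ideas are borrowed. Evaluation by mutually consistent decision trees comes from propositional proof complexity [21]. Approximating a normal by successive short integer vectors follows [7, 10]. The disjoint normal regions of Lemma 6 follow Nazarov's argument reported in [20]. Trading memory for depth by checkpoints, as in Theorem 4, is customary in time-space lower bounds [17].

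## 4. The Construction

Let $C$ be a fixed positive integer, and let $m$ be large in terms of $\varepsilon$ and $C$. Put

$$\theta=\ln m,\qquad \rho=m^{\varepsilon/70},\qquad R=\rho^{10},\qquad \alpha=\rho^{-2},$$

$$r=\lfloor(1-\varepsilon/2)m\rfloor,\qquad H=\varepsilon m/60,\qquad \kappa=\lceil210/\varepsilon\rceil.$$

The constraints will be

$$-q\le (wM-a)_j\le q\qquad(j=1,\dots,m). \tag{2}$$

We measure lengths in the coordinates $x=\theta R(wM-a)/q$. There $K$ is the cube $|x_j|\le\theta R$, of diameter less than $m$. The images of integer vectors $w$ are called *lattice points*. The gradients of the integer forms $wu$ make up a lattice $\Gamma$.

A *sublattice* $\Lambda$ will mean the intersection of $\Gamma$ with the span of some of its vectors. Its determinant is $d(\Lambda)$, with $d(0)=1$. Theorem 1 provides $M,a,q$ such that

$$d(\Lambda)\ge\rho^{2\,\mathrm{rk}\,\Lambda}\quad\text{whenever }\mathrm{rk}\,\Lambda\le r, \tag{3}$$

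$$\text{every point of }\mathbb R^m\text{ is within distance }m\text{ of }\Gamma. \tag{4}$$

**Closed sublattices.** The *cost* of $\Lambda$ is $h(\Lambda)=\log_\rho d(\Lambda)-\mathrm{rk}\,\Lambda$. By (3), $h(\Lambda)\ge\mathrm{rk}\,\Lambda$ when the rank is at most $r$.

A sublattice of rank at most $r$ is *closed* if no sublattice of rank at most $r$ containing it has smaller cost. The zero lattice is closed. For each $\Lambda$ of rank at most $r$, fix a sublattice $\overline\Lambda\supseteq\Lambda$ of least cost among those of rank at most $r$, taking $\overline\Lambda=\Lambda$ if $\Lambda$ is closed. Then $\overline\Lambda$ is closed.

Let $\Lambda\vee\Lambda'$ be the smallest sublattice containing both. We use the standard inequality $d(\Lambda\vee\Lambda')\,d(\Lambda\cap\Lambda')\le d(\Lambda)\,d(\Lambda')$ [15]. If $\Lambda,\Lambda'$ have rank at most $r$ and both contain a closed $\Lambda_0$, it gives

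$$h(\Lambda\vee\Lambda')\le h(\Lambda)+h(\Lambda')-h(\Lambda_0). \tag{5}$$

**Probes.** Write $g_\Lambda$ for the projection of a vector $g$ on $\Lambda^\perp$, and $|g|_\Lambda$ for its length. Let $\Lambda$ be closed with $h(\Lambda)\le H$.

If $g_\Lambda=0$, put $\Lambda[g]=\Lambda$. Otherwise fix $u\in\Gamma$ within $m$ of $m^3g_\Lambda/|g|_\Lambda$, and let $\Lambda[g]$ be the closure of the sublattice spanned by $\Lambda$ and $u$. Adjoining $u$ raises the rank by one and multiplies the determinant by at most $2m^3$. Hence

$$h(\Lambda[g])\le h(\Lambda)+\kappa,\qquad |g|_{\Lambda[g]}\le m^{-2}|g|_\Lambda. \tag{6}$$

Passing from $\Lambda$ to $\Lambda[g]$ is called *probing* $g$.

**Flats and weights.** A *flat* of $\Lambda$ is a translate $F$ of $\Lambda^\perp$ through a lattice point. Relative to a point $z$, its *center* $z_F$ is its point nearest $z$. Its *disc* is $\{x\in F:|x-z_F|<\theta\}$, and its *weight* is

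$$\omega(z,F)=e^{-\pi|z-z_F|^2}/d(\Lambda).$$

Let $\varphi(z)=R^{-m}e^{-\pi|z|^2/R^2}$. The *mean weight* of $F$ is $\int\varphi(z)\omega(z,F)\,dz$. The center depends only on $z_\Lambda$ and the weight only on $z-z_\Lambda$. They are therefore independent when $z$ has density $\varphi$.

A *tree of flats* has root $\mathbb R^m$. Each node is a flat of a closed sublattice. Its children, if it has any, are all the flats inside it of one strictly larger closed sublattice. The cost of the tree is the largest cost of its sublattices. Its depth is at most $m$.

For a polyhedron $B$, let $\nu_z(B)$ be the supremum, over trees of cost at most $H$, of the total weight of the leaves whose discs lie in $B$. The supremum may be taken over countably many finite sets of flats, so it is measurable in $z$. Define

$$\nu(B)=\int_K\varphi(z)\,\nu_z(B)\,dz.$$

**The resolving procedure.** Set

$$\beta=\lceil70(C+1)/\varepsilon\rceil,\qquad\lambda=2\beta+2,\qquad J=3\kappa\lambda+1,$$

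$$k_0=\lfloor H/(7\kappa^2\lambda^J)\rfloor,\qquad k_j=\lambda^jk_0,\qquad k=7\kappa k_J.$$

Here $\beta,\lambda,J$ are constants, $k_0$ is of order $m$, and $\kappa k\le H$.

Let $B\subseteq K$ be defined by $S\le m^C$ conditions $\ell_i\ge0$ or $\ell_i>0$. Let $G$ be defined by one more condition, on $\ell_0$. Let $g_i$ be the gradient of the affine function $\ell_i$. For $z\in K$ we grow a tree $\mathcal D(z)$. At a flat $F$ of $\Lambda$, apply the first of these rules that fits.

1. If $F$ misses $B$, stop: $F$ is *rejected*.
2. If $F$ has depth $k$, stop: $F$ is *abandoned*.
3. If $|\ell_i(z_F)|<\theta|g_i|_\Lambda$ for some $i$, $0\le i\le S$, split $F$ into flats of $\Lambda[g_i]$.
4. If $z_F\in B$, stop: $F$ is *accepted*.
5. Choose a condition $i$ of $B$ violated at $z_F$, and split $F$ into flats of $\Lambda[g_i]$.

At Rule 5 we have $|g_i|_\Lambda>0$, since $F$ meets $B$. By (6) the tree has cost at most $H$. Each $\ell_i$ has constant sign on an accepted disc, so that disc lies in $B\cap G$ or in $B\setminus G$.

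We have three objectives. Theorem 2 shows that $\nu$ is large on $K$ and zero on void polyhedra with polynomially many facets. Theorem 3 shows that dividing such a polyhedron, void or not, loses almost none of its $\nu$. Theorem 4 turns a short run into a short succession of divisions.

## 5. Lemmas, Theorems, and Proofs

**Theorem 1.** *For all large $m$ there are integer data $M,a,q$, bounded in absolute value by $\exp O(\ln^2m)$, such that (3) and (4) hold and the set $K$ defined by (2) lies in the nonnegative orthant and contains no integer point.*

*Proof of Theorem 1.* We use three published facts.

- Thunder [27]: for a random lattice of determinant 1 in $\mathbb R^m$, under the invariant probability measure, the expected number of primitive sublattices of rank $j<m$ and determinant at most $X$ is
$$\frac{X^m}{m}\prod_{i=1}^j\frac{f(m-i+1)}{f(i)},\qquad f(i)=\frac{iV_i}{\zeta(i)}.$$
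Here $V_i$ is the volume of the unit $i$-ball, and $\zeta(1)$ is read as 1.
- Seysen [26]: every lattice of rank $m$ has a basis $(b_i)$, with dual basis $(b_i^*)$, such that $|b_i||b_i^*|\le\exp O(\ln^2m)$ for all $i$.
- Banaszczyk [1]: the covering radius of a lattice of rank $m$, multiplied by the length of a shortest nonzero dual vector, is at most $m/2$.

We have $\ln f(i)=-\frac i2\ln i+O(i)$. For $j\le r$ the logarithm of Thunder's product is therefore at most
$$-\tfrac12j(m-j)\ln m+O(jm)\le-\tfrac\varepsilon4jm\ln m+O(jm).$$
With $X=m^{\varepsilon j/5}=\rho^{14j}$, the expectations for $1\le j\le r$ sum to $o(1)$. For $j=m-1$ and $X=1$ the expectation is $V_m/(2\zeta(m))=o(1)$.

Hence some lattice $\Gamma_0$ of determinant 1 has all rank-$j$ determinants at least $\rho^{14j}$ for $j\le r$, and all rank-$(m-1)$ determinants at least 1. The latter are the lengths of the primitive vectors of its dual $L_0$.

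Let the rows of $M_0$ be a Seysen basis of $L_0$. Nonzero vectors of both lattices have length at least 1. So $M_0$ and $M_0^{-1}$ have operator norm at most some $T=\exp O(\ln^2m)$.

Put $q=\lceil mT\rceil$, and round $4qM_0$ entrywise to an integer matrix $M$. Then $M=4qM_0(I+Z)$ with $\|Z\|\le\frac14$, and
$$\Gamma=(4\theta R)^{-1}(I+Z)^{-1}\Gamma_0.$$
Its rank-$j$ determinants are at least $(\rho^{14}/(5\theta R))^j\ge\rho^{2j}$, which is (3). Its dual has no nonzero vector shorter than $3\theta R$, which gives (4).

Finally, $|\det M|\ge(3q)^m>(2q+1)^m$. Thus some class of $\mathbb Z^m$ modulo the row lattice of $M$ misses the cube $[-q,q]^m$. Take $-a$ in that class. Changing $a$ within its class translates $K$ by integer vectors. In the variables $w$ the diameter of $K$ is at most $T\sqrt m$, so a choice of the stated size puts $K$ in the nonnegative orthant. ∎

**Theorem 2.** *We have $\nu(K)\ge\frac12$. If $B$ is void and is defined by at most $m^C$ inequalities, then $\nu(B)=0$.*

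Two lemmas are needed first.

**Lemma 1.** *Let $F$ be a flat of a closed $\Lambda$, and let $\Lambda'\supseteq\Lambda$ have rank at most $r$. For every $z$, the flats of $\Lambda'$ inside $F$ have total weight $(1+\xi)\,\omega(z,F)$, with $|\xi|\le e^{-\rho^2}$.*

*Proof of Lemma 1.* Assume $\Lambda'\ne\Lambda$, and let $\Delta$ be the projection of $\Lambda'$ on $\Lambda^\perp$. Its determinant is $d(\Lambda')/d(\Lambda)$. Since $\Lambda$ is closed, each subgroup of $\Delta$ of rank $i$ has determinant at least $\rho^i$.

As $E$ ranges over the flats in question, $z_E-z_F$ ranges over a translate $y+\Delta^*$ of the dual of $\Delta$. Also $|z-z_E|^2=|z-z_F|^2+|z_E-z_F|^2$. Poisson summation gives
$$\sum_E\omega(z,E)=\omega(z,F)\sum_{u\in\Delta}e^{-\pi|u|^2}\cos(2\pi u\cdot y).$$

The reverse Minkowski theorem [24] states that if all sublattices of a lattice of rank $j$ have determinant at least 1, then $\sum_u e^{-\pi t^2|u|^2}\le\frac32$ for $t=10(\log j+2)$. Apply it to $\Delta/\rho$. Since $t\le\rho/2$, we obtain $\sum_{u\in\Delta\setminus0}e^{-\pi|u|^2/4}\le\frac12$. Every nonzero $u$ has $|u|\ge\rho$, so $|\xi|\le e^{-3\pi\rho^2/4}$. ∎

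**Lemma 2.** *Suppose a family of flats inside $F$ has total weight at most $2\omega(z',F)$ for every $z'$. Suppose the disc of $F$ relative to $z$ lies in a polyhedron $B$ defined by $S$ inequalities. Then the members whose centers are outside $B$ have total weight at most $2Se^{-\pi\theta^2}\omega(z,F)$.*

*Proof of Lemma 2.* Consider one inequality. If its function is constant on $F$, no center violates it. Otherwise let $v$ be its outward unit normal within $F$. A violating center has
$$v\cdot(z_E-z)=v\cdot(z_E-z_F)\ge\theta.$$
For $z'=z+\theta v$ it follows that $|z'-z_E|^2\le|z-z_E|^2-\theta^2$. Hence $\omega(z,E)\le e^{-\pi\theta^2}\omega(z',E)$. Sum over $E$, using $\omega(z',F)=\omega(z,F)$, and then over the inequalities. ∎

*Proof of Theorem 2.* The one-node tree gives $\nu_z(K)\ge1$ when all $|z_j|\le\theta R/2$. This has probability at least $1-2me^{-\pi\theta^2/4}\ge\frac12$.

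Now let $U$ show that $B$ is void. Suppose $B$ contains the disc of a flat $F$ of a closed $\Lambda$ with $h(\Lambda)\le H$. Let $\Lambda'$ be spanned by $\Lambda$ and the gradients of the components of $wU$. Its rank is at most $H+(1-\varepsilon)m\le r$.

By Lemmas 1 and 2, some flat of $\Lambda'$ inside $F$ has its center in $B$. On that flat $wU$ is constant, and it is integer because the flat contains a lattice point. This is a contradiction. ∎

**Theorem 3.** *There is $\delta_1=\delta_1(\varepsilon,C)>0$ such that, for large $m$, every polyhedron $B\subseteq K$ defined by at most $m^C$ inequalities and every $G$ defined by one inequality satisfy*
$$\nu(B)\le(1+e^{-\theta^2})\bigl(\nu(B\cap G)+\nu(B\setminus G)\bigr)+m^{-\delta_1m}.$$

We prepare the proof with five lemmas. The first compares different orders of rounding.

**Lemma 3.** *For a tree of flats of cost at most $3H$, and every $z$:*

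*(a) The leaves below a node $F$ have total weight between $(1-e^{-\rho})\omega(z,F)$ and $(1+e^{-\rho})\omega(z,F)$.*

*(b) If $F'$ is any flat of a closed $\Lambda'$ with $h(\Lambda')\le H$, the leaves contained in $F'$ have total weight at most $(1+e^{-\rho})\omega(z,F')$.*

*(c) The leaves $E$ with $|z-z_E|^2>\theta m$ have total weight at most $m^{-m}$.*

*Proof of Lemma 3.* Part (a) follows from Lemma 1, applied at most $m$ times.

For (b), let $F$ be a node with sublattice $\Lambda$. Let $\psi(F)$ be the total weight of the flats of $\overline{\Lambda\vee\Lambda'}$ inside $F\cap F'$. If the children of $F$ have sublattice $\Lambda^+$, put
$$\Lambda^*=\overline{\Lambda\vee\Lambda'}\vee\overline{\Lambda^+\vee\Lambda'}.$$
By (5), each closure has cost, and hence rank, at most $4H$. Thus $\Lambda^*$ has rank at most $r$.

By Lemma 1, the total weight of the flats of $\Lambda^*$ inside $F\cap F'$ is within a factor $1\pm e^{-\rho^2}$ of $\psi(F)$. It is within the same factor of the sum of $\psi$ over the children of $F$. So the sum of $\psi$ over all leaves is at most $1+e^{-\rho}$ times its value at the root, which is $\omega(z,F')$. For a leaf contained in $F'$, $\psi$ equals the weight of the leaf.

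For (c), apply (a) at the root with $z+y$ in place of $z$, and average over $y$ with density $e^{-\pi|y|^2}$. For a flat $E$ of codimension $j$ the average weight is
$$2^{-j/2}e^{\pi|z-z_E|^2/2}\,\omega(z,E).$$
The leaves in (c) therefore weigh at most $2^{1+m/2}e^{-\pi\theta m/2}\le m^{-m}$. ∎

**Lemma 4.** *Let $\Lambda_0\subseteq\Lambda_1\subseteq\cdots$ and $\Lambda'\supseteq\Lambda_0$ be closed and of cost at most $H$. Call step $t$ shared with $\Lambda'$ if some $g$ with $|g|_{\Lambda_{t-1}}>0$ satisfies*
$$\max(|g|_{\Lambda_t},|g|_{\Lambda'})\le\alpha|g|_{\Lambda_{t-1}}.$$
*Then at most $\log_\rho(d(\Lambda')/d(\Lambda_0))$ steps are shared.*

*Proof of Lemma 4.* Put
$$\Phi_t=\log_\rho\frac{d(\Lambda_t\vee\Lambda')}{d(\Lambda_t)}=[h(\Lambda_t\vee\Lambda')-h(\Lambda_t)]+[\mathrm{rk}(\Lambda_t\vee\Lambda')-\mathrm{rk}\,\Lambda_t].$$
Both brackets are nonnegative and nonincreasing in $t$. For the first, use closedness, and apply (5) to $\Lambda_t$ and $\Lambda_{t-1}\vee\Lambda'$. It suffices to show that a shared step lowers $\Phi$ by at least 1. This is clear if the second bracket falls.

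Otherwise, let $V$ and $V'$ be the spans of the projections of $\Lambda_t$ and $\Lambda'$ on $\Lambda_{t-1}^\perp$. Then $V\cap V'=0$. The unit vector along $g_{\Lambda_{t-1}}$ lies within $\alpha$ of both spaces. Hence orthogonal projection onto $V'^\perp$ shortens some vector of $V$ by a factor at most $2\alpha/(1-\alpha)\le1/\rho$. Being a contraction, it multiplies volumes in $V$ by at most $1/\rho$.

The image of $\Lambda_t$ in $(\Lambda_{t-1}\vee\Lambda')^\perp$ has finite index in the image of $\Lambda_t\vee\Lambda'$. Therefore
$$\frac{d(\Lambda_t\vee\Lambda')}{d(\Lambda_{t-1}\vee\Lambda')}\le\frac1\rho\,\frac{d(\Lambda_t)}{d(\Lambda_{t-1})},$$
as required. ∎

**Lemma 5.** *Let $F$ be a flat of a closed $\Lambda$ with $h(\Lambda)\le H$. Let $\ell$ be affine with gradient $g$, and let $\tau=|g|_\Lambda>0$. Consider the flats of $\Lambda[g]$ inside $F$ that contain a point $x\in K$ with $|\ell(x)|\le\rho^5\tau$. Their total mean weight is at most $1/\rho$ times that of $F$.*

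*Proof of Lemma 5.* Call $z$ bad if $|z_\Lambda|>m$ or $|\ell(z_F)|\le(\rho^5+\theta+1)\tau$. This event is independent of $\omega(z,F)$. The expectation of $|z|^2$ is below $mR^2$, and $\ell(z_F)/\tau$ has density at most $1/R$. So the event has probability at most $R^2/m+4\rho^{-5}$. For bad $z$ we bound the total weight by $2\omega(z,F)$, using Lemma 1.

For other $z$, a flat $E$ of the stated kind has $|z_E-x|\le|z_F-x|\le2m$. By (6), $|\ell(z_E)|\le(\rho^5+1)\tau$. But the disc of $F$ lies in one of the half-spaces $\pm\ell>(\rho^5+1)\tau$. By Lemma 2 these flats weigh at most $2e^{-\pi\theta^2}\omega(z,F)$.

The result follows, since $2R^2/m+8\rho^{-5}+2e^{-\pi\theta^2}\le1/\rho$. ∎

For the next two lemmas, fix $B$ and $G$ as in the resolving procedure. Let $F$ be a flat of $\Lambda$. A point $x\in F\cap B$ is a *$p$-corner* of $F$ if there are $p$ indices $i\ge1$ with $|g_i|_\Lambda>0$ such that

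- $\ell_i(x)\le\rho^3|g_i|_\Lambda$ for each of them, and
- their outward unit normals $v_i=-(g_i)_\Lambda/|g_i|_\Lambda$ span a parallelepiped of volume at least $(\alpha/2)^p$.

**Lemma 6.** *If $z$ has density $\varphi$, the probability that $z_F$ lies within $\sqrt{\theta m}$ of a $p$-corner is at most $\theta^{2m}\rho^{-p}$.*

*Proof of Lemma 6.* Let $n=\dim F$. Comparison with a Gaussian integral shows that an $n$-ball of radius $t\sqrt m$ has volume at most $e^{\pi m}t^n$.

Assume corners exist, and let $\Pi$ be the nearest-point map onto the closure of $F\cap B$. For a corner $x$, take $y=x+\sum\mu_iv_i$ with $0\le\mu_i\le R$. Since $(y-\Pi y)\cdot(x-\Pi y)\le0$,
$$|\Pi y-x|^2\le\sum\mu_i\,v_i\cdot(\Pi y-x)\le mR\rho^3\le m\rho^{14}.$$

Thicken this parallelepiped of points $y$ by a centered cube of side $\rho^7$ in the $n-p$ directions of $F$ orthogonal to it. The resulting set $Y_x$ has volume at least
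$$(R\alpha/2)^p\rho^{7(n-p)}=2^{-p}\rho^{7n+p}.$$
The map $\Pi$ does not increase distances, so it sends $Y_x$ to within $2\rho^7\sqrt m$ of $x$. Take a maximal family of corners pairwise more than $4\rho^7\sqrt m$ apart. Their sets $Y_x$ are disjoint.

We next bound the region containing these sets, by Maurey's sampling argument. The vector $\sum\mu_iv_i/(Rm)$ is a convex combination of $0$ and the at most $S$ unit normals. An average of $\lceil m/\theta\rceil$ independent samples from this combination has mean square error at most $\theta/m$. Thus $\sum\mu_iv_i$ lies within $R\sqrt{\theta m}$ of one of $(S+1)^{\lceil m/\theta\rceil}=e^{O(m)}$ fixed points.

Since $|x|\le\theta R\sqrt m$, all the $Y_x$ lie in $e^{O(m)}$ balls of radius $3\theta R\sqrt m$. The family therefore has at most $e^{O(m)}(\theta R)^n\rho^{-7n-p}$ members.

Balls of radius $5\rho^7\sqrt m$ about its members cover all points within $\sqrt{\theta m}$ of a corner. The density of $z_F$ is at most $R^{-n}$. The probability is consequently at most $e^{O(m)}\theta^m\rho^{-p}\le\theta^{2m}\rho^{-p}$. ∎

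**Lemma 7.** *For each $z$ one can designate certain flats of closed sublattices of cost at most $H$ as exceptional, so that:*

*(a) Their total weight $\chi(z)$ satisfies $\int\varphi\chi\le3\rho^{-k_0}$.*

*(b) Let $z\in K$, and let $F$ be an abandoned leaf of $\mathcal D(z)$ with $|z-z_F|^2\le\theta m$. There is a closed $\Lambda'$ of cost at most $H$ such that every flat of $\Lambda'$ containing a point $x\in F\cap B$ with $|x-z|^2\le\theta m$ is exceptional.*

*Proof of Lemma 7.* A *block* with index $i$ consists of $\lambda$ successive probes of $g_i$. A *sweep* at $\Lambda$, with a given list of indices, applies Gram–Schmidt to the corresponding $(g_i)_\Lambda$ and probes the resulting orthonormal vectors in turn. We designate flats of two kinds. Note that $2(S+2)\le\rho^\beta$.

*The first kind.* Choose $k_0$ blocks, apply them in order starting from $0$, and star at least half of them. A flat of the last sublattice is exceptional if it contains a point $x\in K$ such that
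$$|g_i|_\Lambda>0\quad\text{and}\quad|\ell_i(x)|\le\rho^5|g_i|_\Lambda$$
whenever $g_i$ is probed at $\Lambda$ in a starred block.

There are at most $\rho^{\beta k_0}$ choices of blocks and stars. Each has at least $(\beta+1)k_0$ starred probes. Apply Lemma 5 to those probes and Lemma 1 to the others. The flats of the first kind have total mean weight at most $2\rho^{-k_0}$.

*The second kind.* A sublattice is *of stage $j$* if it is obtained from $0$ by at most $k_0$ blocks, followed by $j-1$ sweeps with lists of length at most $k_1,\dots,k_{j-1}$. For $j\le J+1$ this involves at most $3k_J$ probes, so the cost is at most $3\kappa k_J\le H$. For $1\le j\le J$, a flat of a stage-$j$ sublattice is exceptional if its center is within $\sqrt{\theta m}$ of a $k_j$-corner.

There are at most $(S+2)^{k_0+\dots+k_{j-1}}\le\rho^{2\beta k_{j-1}}$ sublattices of stage $j$. The flats of each have total mean weight at most 2. By Lemma 6 and the independence of center and weight, the second kind contributes at most
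$$\sum_{j=1}^J2\theta^{2m}\rho^{2\beta k_{j-1}-k_j}\le2J\theta^{2m}\rho^{-2k_0}\le\rho^{-k_0}.$$
The last step holds because $\theta^{2m}=m^{o(m)}$. This proves (a).

*What an abandoned leaf reveals.* For (b), let $z=z_0,\dots,z_k$ and $\Lambda_0,\dots,\Lambda_k$ be the centers and sublattices on the path to $F$. The differences $z_t-z_{t-1}$ are mutually orthogonal. Hence at most $4m/\theta$ of them are longer than $\theta/2$. Call the other steps *short*. There are more than $6\kappa k_J$ short steps.

Suppose short step $t$ probes $g_i$, and let $x\in F\cap B$. We have $|x-z_t|\le|x-z|\le m$. So (6) gives
$$|\ell_i(x)-\ell_i(z_{t-1})|\le(\theta/2+1/m)\,|g_i|_{\Lambda_{t-1}}<\theta|g_i|_{\Lambda_{t-1}}.$$
Under Rule 5 we would have $\ell_i(z_{t-1})\le-\theta|g_i|_{\Lambda_{t-1}}$, and then $x\notin B$. The step therefore used Rule 3.

Let $I$ be the set of indices probed in short steps. For $i\in I$, let $\tau_i>0$ be the least $|g_i|_{\Lambda_{t-1}}$ over the short steps $t$ that probe $g_i$. Then
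$$|\ell_i(x)|\le2\theta\tau_i\qquad(i\in I,\ x\in F\cap B). \tag{7}$$

*Choice of $\Lambda'$.* Start afresh from $0$. Call a block with index $i\in I$ *deep* if it ends at a sublattice $\Lambda$ with $|g_i|_\Lambda>\alpha^2\tau_i$. Call it *wide* if it raises the rank by more than $2\kappa\lambda$. Apply deep or wide blocks as long as possible, up to $k_0$ of them.

Suppose $k_0$ blocks are applied. The final rank is at most $\kappa\lambda k_0$, so at least half the blocks are deep. Star these. Since $2\theta\alpha^{-2}\le\rho^5$, inequality (7) shows that the last sublattice serves as $\Lambda'$, with flats of the first kind.

Otherwise we reach a sublattice $\Sigma_1$ of stage 1 at which no block with index in $I$ is deep or wide. For $j=1,\dots,J$ proceed as follows. Call $i\in I$ *active* if $|g_i|_{\Sigma_j}>\alpha\tau_i$. Form a maximal list of active indices such that each unit vector $(g_i)_{\Sigma_j}/|g_i|_{\Sigma_j}$ is more than $\alpha/2$ from the span of its predecessors.

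If the list is longer than $k_j$, retain $k_j$ of its indices other than 0. Since $2\theta/\alpha\le\rho^3$, (7) makes each point of $F\cap B$ on a flat of $\Sigma_j$ a $k_j$-corner of that flat. Such a point is at least as close to the flat's center as to $z$. Thus $\Lambda'=\Sigma_j$ serves, with flats of the second kind.

If the list is not longer than $k_j$, sweep with it to obtain $\Sigma_{j+1}$. By maximality and (6), each active index satisfies
$$|g_i|_{\Sigma_{j+1}}\le(\alpha/2+m^{-3/2})\,|g_i|_{\Sigma_j}\le\alpha|g_i|_{\Sigma_j}. \tag{8}$$

It remains to show that $\Sigma_{J+1}$ is never reached. If it were, we would have
$$\log_\rho d(\Sigma_{J+1})\le2h(\Sigma_{J+1})\le6\kappa k_J.$$
By Lemma 4, some short step on the path to $F$ is not shared with $\Sigma_{J+1}$. By (6), its index $i$ has $|g_i|_{\Sigma_{J+1}}>\alpha\tau_i$. So $i$ was active at every stage.

Let $\Sigma'$ result from the block with index $i$ at $\Sigma_1$. This block is not deep, so $|g_i|_{\Sigma'}\le\alpha^2\tau_i<\alpha|g_i|_{\Sigma_j}$ for all $j$. With (8), this makes all $J$ steps of the chain $\Sigma_1\subseteq\dots\subseteq\Sigma_{J+1}$ shared with $\Sigma'$. The block is not wide either, so
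$$\log_\rho(d(\Sigma')/d(\Sigma_1))\le\kappa\lambda+2\kappa\lambda<J.$$
This contradicts Lemma 4. ∎

*Proof of Theorem 3.* Fix $z\in K$ and a tree $\mathcal T$ of cost at most $H$. Let $\sigma$ be the weight of its leaves whose discs lie in $B$.

Extend $\mathcal T$ by following $\mathcal D(z)$ below each leaf. Suppose a current leaf, with sublattice $\Lambda$, lies in a node of $\mathcal D(z)$ whose sublattice is $\Lambda_0$ and whose children have sublattice $\Lambda^+$. Split the leaf into flats of $\overline{\Lambda\vee\Lambda^+}$, unless this equals $\Lambda$. Each part lies in one of those children. By (5) the cost rises by at most $h(\Lambda^+)-h(\Lambda_0)$, and hence by at most $H$ in all.

When the leaf of $\mathcal D(z)$ so reached is as in Lemma 7(b), split once more in the same way, using its $\Lambda'$. The extended tree has cost at most $3H$.

By Lemmas 2 and 3(a), its leaves $E$ with $z_E\in B$ weigh at least
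$$(1-e^{-\rho}-2m^Ce^{-\pi\theta^2})\,\sigma.$$
Those with $|z-z_E|^2>\theta m$ weigh at most $m^{-m}$, by Lemma 3(c). Each of the others meets $B$, so it lies in an accepted or an abandoned leaf of $\mathcal D(z)$. In the second case Lemma 7(b), with $x=z_E$, places it in an exceptional flat.

Apply Lemma 3(b) to each accepted leaf and each exceptional flat. We obtain
$$(1-e^{-\rho}-2m^Ce^{-\pi\theta^2})\,\sigma\le m^{-m}+(1+e^{-\rho})\bigl(\nu_z(B\cap G)+\nu_z(B\setminus G)+\chi(z)\bigr).$$

Take the supremum over $\mathcal T$ and integrate over $z\in K$. For large $m$ the resulting factor is at most $1+e^{-\theta^2}$, and the additive error is at most $2m^{-m}+6\rho^{-k_0}$. Since $k_0$ is of order $m$, the theorem follows. ∎

A *dissection* of a polyhedron is a finite binary tree of divisions, each replacing a part $B$ by $B\cap G$ and $B\setminus G$ for one inequality $G$, in which all final parts are void.

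**Theorem 4.** *A run of memory $s\ge6$ with $N$ nodes yields a dissection of $K$ with at most $2s^6N^3$ divisions and depth at most $s^3(2+\log_sN)$.*

*Proof of Theorem 4.* A *fragment* consists of a node $v$ and its descendants, with the possible omission of the subtree at one proper descendant $v'$, its *hole*. A polyhedron *belongs* to the fragment if it lies in $P_v$ and, when there is a hole, misses $P_{v'}$.

We show by induction on $j\ge0$ that a polyhedron belonging to a fragment of at most $s^j$ nodes has a dissection with at most $s^3+s^6+\dots+s^{3(j+1)}$ divisions and depth at most $(j+1)s^3$.

Repeatedly mark a lowest node whose remaining subtree has more than $s^{j-1}$ nodes, and set that subtree aside. Fewer than $s$ nodes are marked. Mark the hole also, and then all lowest common ancestors of marked nodes. There are now fewer than $2s$ marks.

The unmarked nodes form fewer than $4s$ components, each of at most $s^{j-1}$ nodes. When $j=0$ there are none. At most one marked node hangs directly below a component, since the lowest common ancestor of two would lie in the component. Each component is therefore a fragment.

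Send the polyhedron down from the top. The part arriving at a node $v$ will lie in $P_v$.

- At the top of a component with a hole, divide by the inequalities of that hole in turn. Each violating part belongs to the component. The remainder passes to the hole.
- At the top of a component without a hole, the whole part belongs to the component.
- At a marked cutting node, divide by the inequalities of the child. The violating parts are void, and the remainder passes to the child.
- At a marked branching node, two divisions give a void part and a part for each child.
- At a marked terminal node, or at the hole of the original fragment, the part is empty.

Each marked node and each component is reached once. So there are at most $6s^2\le s^3$ divisions, and at most $s^3$ parts remain for the induction hypothesis. Finally take the whole run as the fragment, with $j=\lceil\log_sN\rceil$. ∎

**Theorem 5.** *Fix $\varepsilon\in(0,1)$ and take the problems of Theorem 1. For every constant $C$ there is $\delta>0$ such that, for all large $m$, every run of memory at most $m^C$ has at least $m^{\delta m}$ nodes.*

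*Proof of Theorem 5.* We may take $C$ to be a positive integer, $s=m^C$, and $N\le m^m$. The dissection of Theorem 4 has depth at most $s^3(m+2)$. Each of its parts is defined by at most $m^{3C+2}$ inequalities.

Use Theorems 2 and 3 with $3C+2$ in place of $C$. All final parts have $\nu=0$. Since $e^{-\theta^2}=m^{-\ln m}$, the factors $1+e^{-\theta^2}$ along a path multiply to at most 2. Hence
$$\tfrac12\le\nu(K)\le2\cdot2s^6N^3\,m^{-\delta_1m}.$$
It follows that $N\ge m^{\delta_1m/4}$ for large $m$. ∎

*Remark 1.* The order of the exponent is best possible. A compact convex set without integer points has width $O(m^2)$ in some primitive integer direction [19]. Following Lenstra [22], branch successively on the values of that form, and repeat within each resulting hyperplane. Each list holds at most $m$ equations and one inequality. Every bounded infeasible problem thus has a run of memory $2m+1$ with $m^{O(m)}$ nodes. For any memory between $2m+1$ and $m^C$, the shortest run has $m^{\Theta(m)}$ nodes in the worst case.

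## 6. Example Problems and Comments

**Example Problem 1.** The third example of [13] is

$$\text{minimize } w_1+28w_2\quad\text{subject to}\quad w_1+45w_2\ge98,\quad w\ge0\text{ integer}.$$

There the recovery of dual feasibility takes nearly thirty pivots, and Glover asks whether the result of such a sequence can be predicted.

The inequality $w_1+8w_2\ge24$ holds at feasible points with $w_2\le2$ and at those with $w_2\ge3$. The points violating it therefore lie in an open strip. Adding $17/37$ of it to $20/37$ of the constraint gives $w_1+28w_2\ge64$, which is attained at $(8,2)$.

One split cut thus replaces the whole sequence. Theorem 5 counts such a cut as a single step, so shortcuts of this kind do not escape the bound.

**Example Problem 2.** The bound also applies to feasible problems that start from a dual feasible tableau. Let $wA\ge c$ consist of (2) and $w\ge0$. Let the integer $Y$ exceed by at least 1 the maximum of $w_1+\dots+w_m$ on $K$. Consider

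$$\text{minimize } Yw_0+w_1+\dots+w_m\quad\text{subject to}\quad wA+w_0c\ge c,\quad w_0\ge0,$$

in integers. All costs are positive. The optimum is $w_0=1$, $w=0$, with value $Y$.

A proof of optimality is a run for this system with the objective restricted to at most $Y-1$. The tableaus of an all-integer method give such a run, since the nonnegativity conditions of the last tableau imply that the objective is at least $Y$. Setting $w_0=0$ throughout gives a run for $K$. Hence the methods of [13] and [14] need $m^{\Omega(m)}$ pivots on this problem under every rule of choice.

**Comments.** Three limitations should be noted.

First, the restriction on memory is used in the proof, as is the rule that inequalities pass only from a subproblem to its children. We have not shown that $m^{\Omega(m)}$ cuts are needed when exponentially many may be retained. Thus the sharpness of the bound of [6] for unrestricted proofs is not settled here.

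Second, the problems come from an averaging argument and are not explicit.

Third, the constant $\delta$ is very small, and the theorem says nothing about problems of moderate size.
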